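# How Many Powers of the Dimension Do Misspecified Sparse Linear Bandits Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Yang (2023) find an $O(\varepsilon)$-optimal action in an $\varepsilon$-misspecified $s$-sparse linear bandit with $O(\varepsilon^{-s}d^s)$ queries. For fixed $s$, their lower bound does not grow with $d$. We determine the exponent of $d$ at fixed accuracy. For small $\varepsilon$ and all but finitely many $K>2$, finding a $K\varepsilon$-optimal action takes $d^{\kappa(s,K)+o(1)}$ queries, where $\kappa$ is the supremum of an entropy ratio over $s$ random variables. The exponent equals $s$ only when $K<2s/(s-1)$. It drops to $1$ at a sharp threshold $K_s$, determined by the worst-case weight of inclusion–exclusion formulas on $s$ points. For nonnegative features and parameters the exponent is exactly $\lceil 2s/K\rceil$. With signs allowed, even error $s^{3/2-\delta}\varepsilon$ requires $d^{s^{\Omega(\delta^2)}}$ queries.

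## 1 Introduction

Linear features let a bandit learner generalize across a large action set, but they rarely fit the rewards exactly. Du et al. (2020) showed that a uniform error $\varepsilon$ in $d$ dimensions can make an $O(\varepsilon)$-optimal action exponentially hard to find. Lattimore et al. (2020) showed that polynomially many queries suffice for error $O(\varepsilon\sqrt d)$.

Dong and Yang (2023) removed the factor $\sqrt d$ for $s$-sparse parameters by enumerating all $\binom ds$ supports. They describe the resulting factor $d^s$ as unavoidable, and they identify error $O(s\varepsilon)$ as the point where learning becomes cheap. Their theorems leave both claims open in high dimension. For error $K\varepsilon$ and large $d$, their lower bound is $\exp(\Omega(s/K))$. Their $O(s\varepsilon)$ guarantee for general features assumes $s=\Omega(\log d/\varepsilon^2)$.

We therefore fix $s$, $\varepsilon$ and $K$, let $d$ grow, and ask which power of $d$ is needed.

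**Contribution.**

- We give an exact formula for the exponent $\kappa(s,K)$. An optimistic algorithm uses $O_{s,K}(\varepsilon^{-3s-1}d^{\kappa})$ queries, and every algorithm needs $d^{\kappa-o(1)}$ (Theorems 1 and 2).
- We show that $d^s$ is avoidable already at error $O(\varepsilon)$. For example, the exponent is exactly $\lceil s/2\rceil$ for $K$ slightly above $4$. For nonnegative instances we compute it for every $K>2$ (Theorem 3).
- We locate the threshold $K_s$ for linear query complexity. Above it $O_{s,K,\varepsilon}(d)$ queries suffice, and below it $d^{1+1/(s-1)-o(1)}$ are necessary (Theorem 4).
- We show that no bound $f(s,\varepsilon)\,\mathrm{poly}(d)$, for any function $f$, is possible at error $s^{3/2-\delta}\varepsilon$ (Theorem 5). This holds even when the feature vectors are themselves $s$-sparse.

In summary, the cost of learning depends on how the $s$ terms of the inner product can cancel. Without cancellation, any error above $2s\varepsilon$ costs linearly many queries. With cancellation, error $O(s\varepsilon)$ still costs an unbounded power of $d$.

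## 2 Related work

**Misspecified sparse bandits.** The closest work is Dong and Yang (2023). Du, Yang and Wang (2024) extend it to reinforcement learning, again with a factor $d^s$. We know of no earlier determination of the exponent of $d$. Our lower bound hides a single good action, as in Du et al. (2020). Our upper bound counts optimistic queries, as in the eluder analysis of Russo and Van Roy (2013).

**Set systems and entropy.** Our main tool is the delta-system theorem of Füredi (1983). The packing in Theorem 3(a) is the polynomial construction familiar from cover-free families (Erdős, Frankl and Füredi, 1985). Entropy ratios also govern the size of database queries under functional dependencies (Gottlob et al., 2012; Gogacz and Toruńczyk, 2017). We borrow that viewpoint, together with the standard method of types.

**Inclusion–exclusion.** Goaoc et al. (2015) show that $n$ sets with $m$ Venn regions have an inclusion–exclusion formula of weight $m^{O(\log^2 n)}$, and that weight $m^{2-\delta}$ can be necessary. Our threshold $K_s$ is essentially their extremal quantity. Our estimates for it use the known subspace-lattice example and a standard halving argument. The new point is that it is the exact threshold for bandit learning.

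## 3 Preliminary

Let $d\ge s\ge2$ and $0<\varepsilon\le1$. The actions form a known finite subset of the Euclidean unit ball of $\mathbb R^d$. Querying $a$ returns a deterministic reward $r_a$, where

$$|r_a-\langle a,\theta^*\rangle|\le\varepsilon,\qquad \|\theta^*\|_0\le s,\qquad \|\theta^*\|_2\le1 .$$

Let $Q(d,s,\varepsilon,K)$ be the worst-case number of queries needed to return, with probability at least $2/3$, an action $\hat a$ with $r_{\hat a}\ge\max_a r_a-K\varepsilon$. We assume $K>2$. For $K<2$, the misspecification alone can hide the best action.

For $w\in\mathbb R^s$ and $F\subseteq[s]$, write $w(F)=\sum_{\ell\in F}w_\ell$. A *pattern* is a nonempty family of proper subsets of $[s]$ that is closed under intersection.

**Definition 1.** The *gap* of a pattern $\mathcal F$ is

$$\Lambda(\mathcal F)=\sup\big\{\,w([s])-c+1\;:\;w\in\mathbb R^s,\ c\in\mathbb R,\ |w(F)-c|\le1\text{ for all }F\in\mathcal F\,\big\}.$$

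By linearity, for any real coefficients $(x_F)_{F\in\mathcal F}$,

$$\sum_F x_F\mathbf 1_F=\mathbf 1_{[s]}\ \text{ and }\ \sum_F x_F=1\quad\Longrightarrow\quad\Lambda(\mathcal F)\le1+\sum_F|x_F|.\tag{1}$$

If $\mathcal F$ covers $[s]$, inclusion–exclusion supplies such coefficients. The best choice then gives equality in (1), by linear programming duality. If $\mathcal F$ does not cover $[s]$, then $\Lambda(\mathcal F)=\infty$.

We call $2$ and the finite values of $\Lambda$ *critical*. For each $s$ there are finitely many critical values.

Let $X=(X_1,\dots,X_s)$ be a nonconstant random vector with finite support. Two distinct outcomes $x,y$ have the *agreement set* $\{\ell:x_\ell=y_\ell\}$. Let $\mathcal F(X)$ be the pattern of all intersections of one or more agreement sets.

**Definition 2.** With $H$ denoting Shannon entropy, put

$$\rho(X)=\frac{H(X)}{\max_\ell H(X_\ell)},\qquad \kappa(s,K)=\sup\{\rho(X):\Lambda(\mathcal F(X))>K\}.$$

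Subadditivity gives $\kappa\le s$. Taking $X_1$ random and the other components constant gives $\kappa\ge1$.

**Lemma 1.** If $\rho(X)>t$, then every $T\subseteq[s]$ with $|T|\le t$ is contained in a member of $\mathcal F(X)$.

*Proof.* We have $H(X_T)<H(X)$, so two distinct outcomes agree on $T$. ∎

## 4 Main Results

Section 4.1 shows that $\kappa$ is achievable, and Section 4.2 shows that it cannot be improved.

### 4.1 An Algorithm that Attains the Exponent $\kappa$

The algorithm queries any action that might still be much better than all those seen so far. We show that a long run contains a large regular family of supports. A random member of that family is then a candidate in Definition 2.

> **Algorithm 1: Optimistic Search**
>
> 1. Query any action. Throughout, let $R$ be the largest reward observed.
> 2. Call $\theta$ *consistent* if $\|\theta\|_0\le s$, $\|\theta\|_2\le1$, and $|r_b-\langle b,\theta\rangle|\le\varepsilon$ for every queried action $b$.
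> 3. While some action $a$ and consistent $\theta$ satisfy $\langle a,\theta\rangle>R+(K-1)\varepsilon$, query $a$.
> 4. Output a queried action with reward $R$.

The regular family comes from the following result, often called the intersection semilattice lemma.

**Lemma 2 (Füredi, 1983).** For each $s$ there is $c_s>0$ with the following property. Every finite family $\mathcal H$ of $s$-element sets has a subfamily $\mathcal H^*$ with $|\mathcal H^*|\ge c_s|\mathcal H|$ such that:

- There are disjoint sets $V_1,\dots,V_s$, each meeting every member of $\mathcal H^*$ exactly once.
- There is an intersection-closed family $\mathcal J$ of proper subsets of $[s]$ such that, for every $S\in\mathcal H^*$,
$$\big\{\{\ell:S\cap S'\cap V_\ell\ne\emptyset\}:S'\in\mathcal H^*,\ S'\ne S\big\}=\mathcal J.$$

**Theorem 1.** If $K>2$ is not critical, Algorithm 1 returns a $K\varepsilon$-optimal action after at most

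$$C_{s,K}\,\varepsilon^{-3s-1}\,d^{\kappa(s,K)}$$

queries, where $C_{s,K}$ depends only on $s$ and $K$.

*Proof.* We begin with correctness. The vector $\theta^*$ is always consistent. At termination, every action therefore satisfies $r_a\le\langle a,\theta^*\rangle+\varepsilon\le R+K\varepsilon$.

Now suppose the loop runs for at least $n$ rounds. Let $a_i,\theta_i,r_i$ be the action, parameter and reward of round $i$. For $j<i$,

$$|\langle a_j,\theta_i\rangle-r_j|\le\varepsilon,\qquad \langle a_i,\theta_i\rangle>r_j+(K-1)\varepsilon.\tag{2}$$

Let $K_-\ge2$ be the largest critical value below $K$, and set

$$\beta=\frac{(K-K_-)\varepsilon}{4K},\qquad \eta=\frac{\beta}{\sqrt s},\qquad \varepsilon'=\varepsilon+2\beta .$$

Then $K\varepsilon/\varepsilon'\ge K-(K-K_-)/2>K_-$.

*Step 1: equalize the rewards.* All rewards lie in $[-2,2]$. Hence for some $c$, at least $\beta n/5$ rounds have $|r_i-c|\le\beta$. Keep only these rounds.

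*Step 2: equalize the features.* Choose an $s$-element set $S_i\supseteq\operatorname{supp}\theta_i$. Round each entry of $a_i$ toward zero to the grid $\Gamma=\eta\mathbb Z\cap[-1,1]$, and call the result $\bar a_i$. Then $|\Gamma|\le3/\eta$, each $\bar a_i$ has at most $\eta^{-2}$ nonzero entries, and $|\langle a_j-\bar a_j,\theta_i\rangle|\le\beta$ for all $i,j$.

Give each coordinate $u\in[d]$ an independent label $\lambda(u)$. The label is blank with probability $1-\eta^2/2$, and is otherwise uniform in $\Gamma$. Call round $i$ *clean* if

- $\lambda(u)=\bar a_i(u)$ for every $u\in S_i$, and
- every $u\in\operatorname{supp}\bar a_i\setminus S_i$ is blank.

Each round is clean with probability at least $\frac12(\eta^3/6)^s$. Fix a labeling for which at least this fraction of the kept rounds are clean, and discard the others.

Let $i,j$ be clean and let $u\in S_i$. Since $u$ is not blank, $\bar a_j(u)$ equals $\lambda(u)$ if $u\in S_j$ and equals $0$ otherwise. For kept rounds $j<i$, (2) now gives

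$$\Big|\sum_{u\in S_i\cap S_j}\lambda(u)\theta_i(u)-c\Big|\le\varepsilon',\qquad \sum_{u\in S_i}\lambda(u)\theta_i(u)-c>K\varepsilon-\varepsilon'.\tag{3}$$

Because $K\varepsilon>2\varepsilon'$, the kept sets $S_i$ are distinct.

*Step 3: extract a random vector.* Apply Lemma 2 to these sets. We claim that $|\mathcal H^*|\le d^{\kappa}$, and we may assume $|\mathcal H^*|\ge2$.

Let $X$ be a uniformly random member of $\mathcal H^*$, with $X_\ell$ its element in $V_\ell$. Then $\mathcal F(X)=\mathcal J$. Let $S_i=\{u_1,\dots,u_s\}$, with $u_\ell\in V_\ell$, be the member of $\mathcal H^*$ from the latest round. Put $w_\ell=\lambda(u_\ell)\theta_i(u_\ell)/\varepsilon'$.

Every $F\in\mathcal J$ is the agreement set of $S_i$ with an earlier member. So (3) yields

$$|w(F)-c/\varepsilon'|\le1\quad(F\in\mathcal J),\qquad w([s])-c/\varepsilon'+1>K\varepsilon/\varepsilon'>K_- .$$

No critical value lies in $(K_-,K]$, so $\Lambda(\mathcal F(X))>K$. Therefore

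$$\log|\mathcal H^*|=H(X)\le\kappa\max_\ell H(X_\ell)\le\kappa\log d .$$

The three steps together give $n\le 10\beta^{-1}(6/\eta^3)^s\,d^\kappa/c_s$. ∎

### 4.2 Lower bound

We now reverse the reduction. A random vector supplies the actions, and the weights in Definition 1 hide one of them.

**Theorem 2.** For every $s$ and $K>2$ there is $\varepsilon_0>0$ such that, uniformly over $0<\varepsilon\le\varepsilon_0$,

$$Q(d,s,\varepsilon,K)\ge d^{\kappa(s,K)-o(1)}\qquad(d\to\infty).$$

In the hard instances, every feature vector has exactly $s$ nonzero entries, all equal to $s^{-1/2}$.

*Proof.* For each pattern with gap above $K$, fix a pair $(w,c)$ that is feasible in Definition 1 and has $w([s])-c+1>K$. There are finitely many patterns, so we can choose $\varepsilon_0$ with $\varepsilon_0\sqrt s\,\|w\|_2\le1$ for all these pairs.

Take any $X$ with $\Lambda(\mathcal F(X))>K$, and let $(w,c)$ be the pair for $\mathcal F(X)$. By continuity of entropy, it suffices to treat $X$ with rational probabilities. Put $h=\max_\ell H(X_\ell)$, in nats. Let $n$ be the largest multiple of the common denominator with $se^{nh}\le d$.

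Let $\mathcal T$ be the set of sequences of $n$ outcomes whose empirical distribution is exactly that of $X$. For $x\in\mathcal T$, let $x_\ell$ be its sequence of $\ell$-th components. The standard estimates for type classes give

$$|\mathcal T|=e^{nH(X)-O(\log n)}=d^{\rho(X)-o(1)},$$

and $x_\ell$ takes at most $e^{nh}$ values. We can thus assign a distinct coordinate of $\mathbb R^d$ to each pair $(\ell,x_\ell)$. For $x,y\in\mathcal T$, define

$$a_x=\frac1{\sqrt s}\sum_{\ell}e_{(\ell,x_\ell)},\qquad \theta_y=\varepsilon\sqrt s\sum_\ell w_\ell\,e_{(\ell,y_\ell)} .$$

If $x\ne y$, the set $F=\{\ell:x_\ell=y_\ell\}$ is an intersection of agreement sets of $X$. Hence $\langle a_x,\theta_y\rangle=\varepsilon w(F)$ is within $\varepsilon$ of $\varepsilon c$. The rewards

$$r_{a_x}=\varepsilon c\quad(x\ne y),\qquad r_{a_y}=\varepsilon\big(w([s])+1\big)$$

therefore form a valid instance with $\theta^*=\theta_y$. Its only $K\varepsilon$-optimal action is $a_y$.

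Choose $y$ uniformly. Every query returns the same value until $a_y$ is found. An algorithm with $N$ queries thus succeeds with probability at most $(N+1)/|\mathcal T|$. ∎

**Remark 1.** For noncritical $K>2$, the two theorems give $Q=d^{\kappa(s,K)+o(1)}$ whenever $d^{-o(1)}\le\varepsilon\le\varepsilon_0$. The rest of the paper studies $\kappa$.

## 5 Improvement on the $d^s$ Dependence

We first treat moderate $K$, along with *nonnegative instances*, in which the features and $\theta^*$ have no negative entries.

Let $\Lambda^+$ and $\kappa^+$ be defined as before, with the restriction $w\ge0$. Theorems 1 and 2 hold for nonnegative instances with $\Lambda^+,\kappa^+$ in place of $\Lambda,\kappa$. Indeed, if Algorithm 1 considers only $\theta\ge0$, then the weights in Step 3 are nonnegative. Conversely, $w\ge0$ gives $\theta_y\ge0$ in Theorem 2.

**Theorem 3.** Let $K>2$.

- (a) $\kappa(s,K)\ge\kappa^+(s,K)=\lceil2s/K\rceil$.
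- (b) If $K\ge2j/(j-1)$ for an integer $2\le j\le s$, then $\kappa(s,K)\le s-\lfloor s/j\rfloor$.
- (c) If $K\ge2^g$ for an integer $g\ge1$, then $\kappa(s,K)\le\lceil s/g\rceil$.

*Proof.* (a) Put $t=\lceil2s/K\rceil\le s$. The example after Definition 2 gives $\kappa^+\ge1$.

For $t\ge2$, let $X$ list the values at $s$ distinct points of a uniformly random polynomial of degree less than $t$ over a large finite field. Then $\rho(X)=t$, and agreement sets have at most $t-1$ elements. Taking $w_\ell=2/(t-1)$ and $c=1$ gives $\Lambda^+\ge2s/(t-1)>K$. Thus $\kappa^+\ge t$.

Conversely, suppose $\rho(X)>t$, and let $(w,c)$ be feasible with $w\ge0$. Let $B$ be the smallest member of $\mathcal F(X)$. By Lemma 1, some member $F\supseteq B$ contains the $t$ heaviest indices outside $B$, or all of them if there are fewer. Hence

$$w([s])\le w(B)+\frac st\big(w(F)-w(B)\big)\le c-1+\frac{2s}t,$$

using $w(F)\le c+1$, $w(B)\ge c-1$ and $s/t\ge1$. So $\Lambda^+(\mathcal F(X))\le2s/t\le K$, which proves $\kappa^+\le t$.

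(b) Suppose $\rho(X)>s-\lfloor s/j\rfloor$. Choose $j$ disjoint blocks of size $\lfloor s/j\rfloor$ and apply Lemma 1 to their complements. This gives $F_1,\dots,F_j\in\mathcal F(X)$ with pairwise disjoint complements. With $F_0=\bigcap_i F_i$,

$$\mathbf 1_{[s]}=\frac1{j-1}\Big(\sum_{i=1}^j\mathbf 1_{F_i}-\mathbf 1_{F_0}\Big).$$

Now (1) gives $\Lambda(\mathcal F(X))\le2j/(j-1)\le K$.

(c) If $\rho(X)>\lceil s/g\rceil$, Lemma 1 covers $[s]$ by $g$ members of $\mathcal F(X)$. Inclusion–exclusion for this cover has $2^g-1$ terms, so (1) gives $\Lambda(\mathcal F(X))\le2^g\le K$. ∎

Parts (a) and (b) match for $K$ slightly above each value $2j/(j-1)$. The case $j=2$ gives the exponent $\lceil s/2\rceil$ just above $K=4$. The case $j=s$, together with (a), shows that $\kappa(s,K)=s$ if and only if $K<2s/(s-1)$.

## 6 A Sharp Threshold for $O(d)$ Queries

When $K\varepsilon<1$, the actions $e_1,\dots,e_d$ already force $\Omega(d)$ queries. We now determine when this many suffice. Define

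$$K_s=\max\{\Lambda(\mathcal F):\mathcal F\text{ is a pattern covering }[s]\}.$$

By the equality case of (1), $K_s-1$ is the worst-case weight of an optimal inclusion–exclusion formula on $s$ points, with coefficients summing to one.

**Theorem 4.** If $K>K_s$, Algorithm 1 makes at most $C_{s,K}\,\varepsilon^{-3s-1}d$ queries. If $2<K<K_s$ and $\varepsilon\le\varepsilon_0$, every algorithm needs $d^{1+1/(s-1)-o(1)}$ queries.

*Proof.* Let $K>K_s$, so that $K$ is not critical. If $\rho(X)>1$, then $\mathcal F(X)$ covers $[s]$ by Lemma 1, and its gap is at most $K_s$. Thus $\kappa=1$, and Theorem 1 applies.

Let $K<K_s$. Choose a covering pattern $\mathcal F$ with gap above $K$, and members $F_j\ni j$ for $j\in[s]$. Take independent fair bits $Y_1,\dots,Y_s$ and put

$$X_\ell=(Y_j:\ell\notin F_j).$$

The component $X_\ell$ omits $Y_\ell$. Every bit appears in some component, because every $F_j$ is proper. Hence $\rho(X)\ge s/(s-1)$.

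Distinct bit strings $y,y'$ have agreement set $\bigcap_{j:y_j\ne y'_j}F_j\in\mathcal F$. So $\mathcal F(X)\subseteq\mathcal F$, and $\Lambda(\mathcal F(X))\ge\Lambda(\mathcal F)>K$. Theorem 2 finishes the proof. ∎

**Lemma 3.** $s^{2}\,2^{-O(\sqrt{\log s})}\le K_s\le s^{O(\log s)}$.

The proof is in Appendix A. For nonnegative instances, Theorem 3(a) puts the threshold at exactly $2s$. Signs therefore raise it at least nearly quadratically.

## 7 No $\mathrm{poly}(d)$-Query Algorithm for Error $s^{3/2-\delta}\varepsilon$

Theorem 4 leaves open whether, say, $d^2$ queries could give error $O(s\varepsilon)$. We rule out every fixed power of $d$.

**Theorem 5.** For every $0<\delta\le1/2$ and all sufficiently large $s$,

$$\kappa\big(s,\,s^{3/2-\delta}\big)\ge s^{\delta^2/100}.$$

The random variables will be the restrictions of one random polynomial to all hyperplanes and to some random flats. Each flat gets weight $-1$, and each hyperplane gets the weight that cancels the flats inside it. The total weight is large, because a flat lies in many hyperplanes. Inside a proper algebraic set, all but a few flats lie in exactly one of its hyperplanes, so the weights nearly cancel.

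Let $m\ge2$ and $n=2m$, and let $q$ be a prime with $q>D\ge1$. A *$D$-variety* is the common zero set in $\mathbb F_q^n$ of a nonzero linear space of polynomials of degree at most $D$. All flats and hyperplanes are affine. A flat $W$ is *exceptional* for $E$ if $W\subseteq E$ and the number of hyperplanes $P$ with $W\subseteq P\subseteq E$ is not exactly one.

**Lemma 4.** A $D$-variety $E$ contains at most $D$ hyperplanes. The affine hull of $m$ independent uniform points is exceptional for $E$ with probability at most $4mD^{n}q^{2-n}$.

The proof is in Appendix B.

*Proof of Theorem 5.* Put $m=\lceil2/\delta\rceil$ and $n=2m$. By Bertrand's postulate, choose a prime $q$ with $\frac12(s/3)^{1/n}\le q\le(s/3)^{1/n}$. Let $D=\lfloor q^{1/(2n)}\rfloor$.

*The flats.* Draw $q^n$ independent flats $W_i$ as in Lemma 4, and let $\mu=4mD^nq^2$. For a fixed $D$-variety, Chernoff's bound shows that more than $2\mu$ of the flats are exceptional with probability at most $e^{-\mu/3}\le e^{-q^2}$.

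The polynomials of degree at most $D$ form a space of dimension $M=\binom{n+D}{n}\le(2D)^n$. So there are at most $q^{M^2}\le q^{4^nq}$ different $D$-varieties. For large $q$, we can therefore fix the flats so that every $D$-variety has at most $2\mu$ exceptional ones.

*The random vector.* Let $f$ be a uniformly random polynomial of degree at most $D$. The components of $X$ are $f|_P$ for every hyperplane $P$, and $f|_{W_i}$ for every $i$. There are at most $3q^n\le s$ of these. Pad to length $s$ with constant components, which will have weight zero.

Since $D<q$, the vector $X$ determines $f$. Each $W_i$ lies in a hyperplane, so

$$\rho(X)\ge\binom{n+D}{n}\Big/\binom{n-1+D}{n-1}=\frac{n+D}{n}.$$

Every member of $\mathcal F(X)$ has the form $F_E$ for a $D$-variety $E$. Here $F_E$ consists of the padding indices and the indices of the hyperplanes and flats contained in $E$.

*The weights.* Give $W_i$ the weight $-1$, and give $P$ the weight $|\{i:W_i\subseteq P\}|$. Then

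$$w(F_E)=\sum_{i:\,W_i\subseteq E}\Big(\big|\{P:W_i\subseteq P\subseteq E\}\big|-1\Big).$$

Only exceptional flats contribute, each by at most $D$ in absolute value. Thus $|w(F_E)|\le2\mu D\le8mq^3$.

Each $W_i$ has dimension at most $m-1$, so it lies in at least $q^m$ hyperplanes. Hence $w([s])\ge q^n(q^m-1)\ge q^{3m}/2$.

Rescaling $w$ and taking $c=0$, we obtain

$$\Lambda(\mathcal F(X))\ge\frac{q^{3m-3}}{16m}=\Omega_m\big(s^{3/2-3/(2m)}\big),\qquad \rho(X)=\Omega_m\big(s^{1/(8m^2)}\big).$$

Finally, $3/(2m)\le3\delta/4$ and $1/(8m^2)\ge\delta^2/50$. ∎

**Corollary 1.** There are no constant $C$ and function $f$ such that $f(s,\varepsilon)\,d^C$ queries always suffice to find a $Cs\varepsilon$-optimal action. This remains true when all feature vectors are $s$-sparse.

*Proof.* Apply Theorem 5 with $\delta=1/4$ and $s$ large, followed by Theorem 2. ∎

## 8 Conclusions

At fixed accuracy, the dimension exponent of misspecified sparse linear bandits is the entropy ratio $\kappa(s,K)$, and optimistic search attains it. The exponent is $s$ only in a narrow range above $K=2$. It remains at least a power of $s$ up to $K=s^{3/2-\delta}$, and it reaches $1$ exactly at $K_s$.

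Our upper bounds concern queries rather than running time, and they inherit a very large constant from Lemma 2. They need not be tight when $\varepsilon$ is polynomially small in $d$. For signed instances, we have no closed form for $\kappa$ at general $K$, and Lemma 3 does not decide whether $K_s$ is polynomial in $s$.

## Appendix A: Proof of Lemma 3

**Lower bound.** Use the proper subspaces $V$ of $\mathbb F_2^r$ as indices. There are $O(2^{r^2/4})$ of them. For each proper subspace $U$, let $F_U=\{V:V\subseteq U\}$. For $r\ge2$, these sets form a covering pattern.

Let $w_V=(-1)^{\dim V}2^{\binom{\dim V}{2}}$, the Möbius function of the subspace lattice. Its defining identity gives $w(F_U)=\mathbf 1[U=0]$. The same identity shows that the total weight has absolute value $2^{\binom r2}$. After a possible change of sign, the gap is therefore at least $2^{\binom r2}$.

Take the largest $r$ for which there are at most $s$ indices. Add the unused indices, with weight zero, to every member. This gives the lower bound.

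**Upper bound.** Let $\mathcal G$ be an intersection-closed family on a nonempty set $\Omega\in\mathcal G$ with at most $p$ points. A *class* is a maximal set of points that no member separates.

We claim that every function $\phi:\Omega\to[-1,1]$ that is constant on classes can be written as $\sum_{G\in\mathcal G}x_G\mathbf 1_G$ with

$$\sum_G|x_G|\le B(p):=(5p)^{\log_2p}.$$

The case $p=1$ is clear. For the induction step, call a set *small* if it is a member or the complement of a member, and has at most $|\Omega|/2$ points. The points that lie in no small set form at most one class. If that class exists, subtract its value from $\phi$.

What remains is a combination of at most $p$ class indicators $\mathbf 1_T$, with coefficients at most $2$ in absolute value. Each such $T$ lies in a small set $S$. Induction on the family $\{G\cap S:G\in\mathcal G\}$ gives

$$\mathbf 1_T=\mathbf 1_S\sum_Gx_G\mathbf 1_G,\qquad\sum_G|x_G|\le B(\lfloor p/2\rfloor).$$

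Expanding $\mathbf 1_S$ at most doubles the weight. The total weight is thus at most $1+4pB(\lfloor p/2\rfloor)\le B(p)$, proving the claim.

Now let $(w,c)$ be feasible for a covering pattern. Add an index $0$ of weight $-c$ to every member, so that $|w(F)|\le1$ for all members $F$. Each class $T$ lies in some member $F$, which has at most $s$ points. Applying the claim to the members contained in $F$ gives $|w(T)|\le B(s)$. Summing over the classes yields $K_s\le1+(s+1)B(s)$. ∎

## Appendix B: Proof of Lemma 4

Call a set *thin* if it has at most $D^2q^{n-2}$ points. We use two standard facts.

- A polynomial of degree less than $q$ that vanishes on a flat restricts to the zero polynomial there.
- If nonzero polynomials of degree at most $D$ have no common nonconstant factor, their common zeros in $\mathbb F_q^n$ form a thin set. This is a consequence of Bézout's inequality; see Cafure and Matera (2006, Section 2).

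Let $E$ be the zero set of the space $\mathcal I$, and let $g$ be the greatest common divisor of $\mathcal I$. By the first fact, the hyperplanes in $E$ correspond to the linear factors of $g$. There are at most $D$ of them. By the second fact, the common zero set $E_0$ of $\{f/g:f\in\mathcal I\}$ is thin.

Let $W$ be the affine hull of $v_1,\dots,v_m$, and suppose $W\subseteq E$. Polynomials on $W$ form an integral domain. So either $W\subseteq E_0$, or some irreducible factor of $g$ vanishes on $W$. An exceptional $W$ therefore falls into one of three cases.

1. $W$ lies in $E_0$.
2. $W$ lies in the intersection of two distinct hyperplanes of $E$. There are at most $D^2$ such intersections, all thin.
3. Some irreducible factor $h$ of $g$, of degree at least $2$, vanishes on $W$.

Fix a factor $h$ as in the third case. Call $v$ a *vertex* if $y\mapsto h(v+y)$ is homogeneous. At a vertex, $h$ and all its first partial derivatives vanish. Since $q$ is a prime larger than $D$, some partial derivative is a nonzero polynomial. It has smaller degree than $h$, so it is coprime to $h$. Hence the vertices form a thin set.

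If $v$ is not a vertex, the irreducible polynomial $h(v+y)$ has at least two nonzero homogeneous parts $h_j(y)$. These parts have no common nonconstant factor, since such a factor would divide $h(v+y)$ and have smaller degree. So the set

$$E_v=\{x:h_j(x-v)=0\text{ for all }j\}$$

is thin. If $v,x\in W$ and $h$ vanishes on $W$, then $\sum_jt^jh_j(x-v)=0$ for all $t\in\mathbb F_q$. It follows that $x\in E_v$.

Thus, in the third case, either all the $v_i$ are vertices, or some $v_i$ is not a vertex and the other $m-1$ points lie in $E_{v_i}$.

Put $\tau=D^2/q^2<1$. Summing over the three cases and the at most $D$ choices of $h$, the probability that $W$ is exceptional is at most

$$(1+D^2+D)\tau^m+Dm\,\tau^{m-1}\le4mD^2\tau^{m-1}=4mD^nq^{2-n}.\qquad∎$$
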